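\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bE}{\mathbb E}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title[Kernel EDMD from trajectory data]{Kernel EDMD from trajectories of smooth stable systems: Sharp proportional bounds and a stability threshold}
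\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stability guarantees for kernel extended dynamic mode decomposition (kEDMD) rest on error bounds proportional to the distance to the equilibrium. We study the best constant in such bounds, relative to the native norm of a Wendland kernel of smoothness $k\ge1$. The data are the equilibrium and noise-free trajectories of a smooth, exponentially stable diffeomorphism in $\R^n$. We determine the order of this constant up to logarithms, both for the worst initial states of given fill distance and for random ones. The known exponent $k-\frac12$ improves to an explicit function of the eigenvalues at the equilibrium.

For a fixed number of generic trajectories, there is a threshold in the ratio $\nu$ of the fastest to the slowest decay rate. If $\nu<k+\frac12$, then $\binom{n+k}{k}-1$ long trajectories recover the Jacobian, and kEDMD preserves local stability without any fill-distance condition. If $\nu>k+\frac12$, no finite number of generic trajectories determines the Jacobian within the native space. Moreover, every such Jacobian belongs to a system whose surrogates are unstable for an open set of initial states, however long the trajectories are.
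\end{abstract}
\maketitle

\section{Introduction}

Kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}) turns snapshots of a nonlinear system $x^+=F(x)$ into a surrogate $x^+=\wh F(x)$, see the tutorial~\cite{MCWLL}. For Wendland kernels of smoothness $k$, K\"ohne et al.~\cite{KPSSW} bounded the uniform error in terms of the fill distance $h$ of the data. Bold, Philipp, Schaller, and Worthmann~\cite[Theorem~3.7 and Corollary~3.8]{BPSW} then obtained the proportional bound
\begin{equation}\label{eq:known}
|F(x)-\wh F(x)|\le Ch^{k-1/2}|x|
\end{equation}
for data containing the equilibrium $0$, and used it to transfer asymptotic stability between $F$ and $\wh F$. They also observed that trajectories of a stable system will usually fail to have a small fill distance. On the other hand, such trajectories accumulate at the equilibrium, which is where a proportional bound is most demanding. We ask how far \eqref{eq:known} can be improved for trajectory data, and when the fill-distance condition can be dropped.

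Several lines of work are related. Tang~\cite{Tang} builds proportionality into the function space by multiplying a Sobolev kernel with a linear one. The resulting bounds use a stronger norm and again depend on the fill distance. Identification from one or many trajectories has been studied for linear or finitely parametrized models~\cite{TFS,BHOT} and for nonparametric models driven by noise~\cite{ZSM}, while \cite{Xin} learns linearizations from experiments with constrained initial states. Whether given data certify stability is the question of data informativity~\cite{vW}. For independent samples, optimal recovery of Sobolev functions is treated in~\cite{KS}. We are not aware of sharp results for the strongly anisotropic point sets formed by deterministic transients.

This work makes two contributions. Both concern exact data from a $C^\infty$ diffeomorphism whose equilibrium attracts the domain and has decay rates $0<\mu_1\le\dots\le\mu_n$. Put $s=k+\frac12$.

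First, we follow initial states of fill distance $h$ for $O(\log(1/h))$ steps. Up to logarithms, the worst-case proportionality constant is then $h^{\theta(\mu_1)}$, where
\begin{equation}\label{eq:theta}
\theta(\eta):=\min\Big\{s,\ \frac{(s-1)\mu_n}{\mu_n-\eta}\Big\}\in\big(k-\tfrac12,\,k+\tfrac12\big],\qquad\theta(\mu_n):=s.
\end{equation}
For $N=h^{-n}$ random initial states, $\mu_1$ is replaced by the mean rate $\bar\mu$. Random initial states can thus outperform a uniform grid by a power of $h$.

Second, we show that the \emph{spectral spread} $\nu=\mu_n/\mu_1$ decides whether finitely many generic trajectories determine $DF(0)$ within the native space. They do if $\nu<s$, and one trajectory suffices if the eigenvalues are simple and nonresonant. They do not if $\nu>s$, and kEDMD may then turn a stable equilibrium into an unstable one. Above the threshold, we also prove a lower bound in terms of the number of random trajectories. It is sharp up to logarithms if there are two distinct decay rates, in particular in the plane.

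The number $\nu$ is known as the critical regularity for normal forms of contractions~\cite{Sternberg,Kalinin} and for uniqueness of Koopman eigenfunctions~\cite{KR}. From that theory we borrow the comparison of a Taylor remainder with the powers of $DF(0)^{-1}$. We also use norming sets~\cite{JSW,Wendland} and the standard bump-function method for lower bounds.

Section~\ref{sec:setting} introduces the setting and the tools. Section~\ref{sec:global} contains the proportional bounds and Section~\ref{sec:local} the threshold. Section~\ref{sec:conclusions} lists what remains open.

\smallskip\noindent
{\bf Notation.} We write $|\cdot|$ for the Euclidean norm and $B_r(x)$ for open balls. Constants $c,C>0$ may change from line to line. They may depend on the system, the domain, the kernel, and the sampling density. Given a small parameter $h$, we write $a\preceq b$ if $a\le C\log^C(1/h)\,b$, and $a\approx b$ if $a\preceq b\preceq a$. \emph{With high probability} (w.h.p.) means with probability tending to one as $N\to\infty$.

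\section{Kernel EDMD and trajectory data}\label{sec:setting}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain with $0\in\Omega$. The following is assumed throughout.

\begin{assumption}\label{ass}
The map $F$ is a $C^\infty$ diffeomorphism from a neighborhood of $\overline\Omega$ onto its image, with $F(\Omega)\subset\Omega$ and $F(0)=0$. The eigenvalues $\lambda_i$ of $A:=DF(0)$ satisfy $|\lambda_i|=e^{-\mu_i}$ with $0<\mu_1\le\dots\le\mu_n$, and $F^t(x)\to0$ for all $x\in\overline\Omega$.
\end{assumption}

By compactness, the convergence is uniform on $\overline\Omega$. We set
\[
\bar\mu:=\frac1n\sum_{i=1}^n\mu_i,\qquad\nu:=\frac{\mu_n}{\mu_1},\qquad\ell:=\#\{i:\mu_i=\mu_1\}.
\]
We call $A$ \emph{simple and nonresonant} if the $\lambda_i$ are distinct and $\lambda_i\ne\lambda_1^{\alpha_1}\cdots\lambda_n^{\alpha_n}$ for all $i$ and all multiindices with $|\alpha|\ge2$.

Initial states $Z=(z_1,\dots,z_N)\in\Omega^N$ and a length $T\in\N\cup\{\infty\}$ give the data sites
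\[
\calX_T:=\{0\}\cup\{F^t(z_j):0\le t<T,\ 1\le j\le N\}.
\]
The fill distance of the initial states is $h_Z:=\sup_{x\in\Omega}\min_j|x-z_j|$. By \emph{random} initial states we mean independent ones with a common density that is bounded above and bounded away from zero on $\Omega$.

\subsection{Surrogate dynamics and optimal constants}

Let $(\bbH,\|\cdot\|)$ be the native space on $\Omega$ of the Wendland kernel of smoothness $k\ge1$, and put
\[
s:=k+\tfrac12,\qquad\sigma:=s+\tfrac n2.
\]
Then $\bbH$ is the space of restrictions to $\Omega$ of functions in $H^\sigma(\R^n)$, with equivalent norms~\cite{Wendland,KPSSW}. We use no other property of the kernel, so Mat\'ern kernels of the same order are covered as well.

For a finite set $\calX\subset\Omega$, kernel interpolation $P_\calX$ is the orthogonal projection onto the orthogonal complement of
\[
\bbH_\calX:=\{f\in\bbH:f|_\calX=0\}.
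\]
With the coordinates as observables, the unregularized kEDMD surrogate of~\cite{BPSW} is $\wh F=P_\calX F$, taken componentwise. For any set $\calX$ with $0\in\calX\subset\Omega$, define
\[
\Gamma(\calX):=\sup_{f\in\bbH_\calX,\ \|f\|\le1}\ \sup_{x\in\Omega\setminus\{0\}}\frac{|f(x)|}{|x|},\qquad
\gamma(\calX):=\sup_{f\in\bbH_\calX,\ \|f\|\le1}|\nabla f(0)|.
\]
Both quantities decrease when points are added, and $\gamma\le\Gamma$. Since $I-P_\calX$ maps the unit ball of $\bbH$ onto that of $\bbH_\calX$, the number $\Gamma(\calX)$ is the best constant in $|f(x)-P_\calX f(x)|\le\Gamma\|f\||x|$. With $\|F\|^2=\sum_i\|F_i\|^2$, we obtain
\begin{equation}\label{eq:surrogate}
|F(x)-\wh F(x)|\le\Gamma(\calX)\|F\|\,|x|,\qquad\|D\wh F(0)-A\|\le\gamma(\calX)\|F\|.
\end{equation}

The two constants also limit every other method. Call $\wt F\in\bbH^n$ \emph{consistent} if $\wt F=F$ on $\calX$. For $\calX=\calX_T$, such a map generates the same trajectories as $F$, although it need not satisfy Assumption~\ref{ass}. If $f\in\bbH_\calX$, both maps $F\pm fe_1$ are consistent. Any model computed from the data therefore has error at least $|f(x)|$ at $x$ for one of them, and likewise for the Jacobian. Our lower bounds on $\Gamma$ and $\gamma$ are meant in this worst-case sense.

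The next result shows that $1/\gamma$ and $1/\Gamma$ measure how far from $F$ a consistent system must be to lose stability.

\begin{proposition}\label{prop:meaning}
Let $K\subset\Omega$ be compact. There are $c,C>0$, independent of $\calX$, with the following properties.
\begin{itemize}
\item[(i)] Let $\wt F$ be consistent. If $\gamma(\calX)\|\wt F-F\|\le c$, the origin is locally exponentially stable for $\wt F$. If $\Gamma(\calX)\|\wt F-F\|\le c$, it also attracts $K$.
\item[(ii)] If $\gamma(\calX)>0$, some consistent $\wt F$ with $\|\wt F-F\|\le C/\gamma(\calX)$ has an unstable origin. If $\Gamma(\calX)>0$, some consistent $\wt F$ with $\|\wt F-F\|\le C/\Gamma(\calX)$ has a second equilibrium in $\Omega$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The first claim follows from $\|D\wt F(0)-A\|\le c$. For the second, choose a norm $|\cdot|_*$, a number $\rho<1$, and an open $|\cdot|_*$-ball $B\subset\Omega$ about $0$ on which $|F(x)|_*\le\rho|x|_*$. Choose $t$ with $F^t(K)\subset B$. We have $|\wt F(x)-F(x)|\le c|x|$ on $\Omega$. For small $c$, this gives $|\wt F(x)|_*\le\frac{1+\rho}2|x|_*$ on $B$, and the first $t$ iterates of $\wt F$ take $K$ into $B$ without leaving $\Omega$.

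(ii) Take $f\in\bbH_\calX$ with $\|f\|\le1$ and $|\nabla f(0)|\ge\gamma/2$. Then $\wt F:=F+2nf\,\nabla f(0)/|\nabla f(0)|^2$ satisfies $\operatorname{tr}D\wt F(0)>n$, so some eigenvalue has modulus greater than one. If instead $|f(x_0)|\ge\Gamma|x_0|/2>0$, then $x_0$ is an equilibrium of $F+(x_0-F(x_0))f/f(x_0)$. The norm bound follows from $|x_0-F(x_0)|\le C|x_0|$.
\end{proof}

\subsection{Tools from approximation theory}

We identify $f\in\bbH$ with an extension to $\R^n$ whose $H^\sigma$-norm is at most $C\|f\|$. The space $H^\sigma(\R^n)$ embeds into $C^{k,1/2}(\R^n)$. Hence the Taylor polynomial $q$ of $f$ of degree $k$ at $a$ has coefficients bounded by $C\|f\|$, and
\begin{equation}\label{eq:taylor}
|(f-q)(x)|+|x-a|\,|\nabla(f-q)(x)|\le C|x-a|^s\|f\|.
\end{equation}
For small $h_Z$, the sampling inequality of~\cite{WR} gives
\begin{equation}\label{eq:sampling}
\sup\nolimits_\Omega|f|\le Ch_Z^s\|f\|\qquad\text{if }f(z_1)=\dots=f(z_N)=0.
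\end{equation}
Since $\Omega$ is Lipschitz,
\begin{equation}\label{eq:cone}
\Omega\cap B_r(x)\text{ contains a ball of radius }cr\qquad(x\in\Omega,\ 0<r\le1).
\end{equation}
We fix $\chi\in C_c^\infty(B_1(0))$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Bump functions are estimated by the scaling rule
\begin{equation}\label{eq:bump}
\|g((\cdot-a)/r)\|_{H^j(\R^n)}\le r^{n/2-j}\|g\|_{H^j(\R^n)}\qquad(0<r\le1,\ j\ge0).
\end{equation}
In particular, $\|\chi((\cdot-a)/r)\|\le Cr^{-s}$.

Let $m:=4n\lceil\sigma\rceil^2$, and let $Q$ be a closed axis-parallel box of dimension at most $n$ with half sides $a_i$. Cut each side into $m$ equal parts. We say that a set $Y$ \emph{fills} $Q$ if it meets each of the resulting closed sub-boxes. In that case, every polynomial $q$ of degree at most $\lceil\sigma\rceil$ satisfies
\begin{equation}\label{eq:norming}
\sup_Q|\partial_iq|\le\frac{\lceil\sigma\rceil^2}{a_i}\sup_Q|q|,\qquad\sup_Q|q|\le2\sup_{Y\cap Q}|q|.
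\end{equation}
The first inequality is Markov's. It implies that $q$ varies by at most $\frac12\sup_Q|q|$ on each sub-box, which gives the second. Combining \eqref{eq:taylor} and \eqref{eq:norming}, we find that on a cube $Q$ of half side $\delta$ filled by $Y$,
\begin{equation}\label{eq:cube}
\sup_Q\big(|f|+\delta|\nabla f|\big)\le C\Big(\delta^s\|f\|+\sup_{Y\cap Q}|f|\Big).
\end{equation}
The same holds on lower-dimensional cubes, with the gradient taken along the cube.

\subsection{Normal coordinates}

Let $\pi x:=(x_1,\dots,x_\ell)$ and $\alpha\cdot\mu:=\sum_i\alpha_i\mu_i$.

\begin{lemma}\label{lem:normal}
After a $C^\infty$ change of coordinates near $\overline\Omega$ that fixes $0$, each component $F_i$ is a linear combination of monomials $x^\alpha$ with $\alpha\cdot\mu=\mu_i$. In particular, $\pi\circ F=A_1\pi$ for a matrix $A_1$ whose eigenvalues have modulus $e^{-\mu_1}$. Moreover, there is $\omega_t=C(1+t)^C\ge1$ such that, for all integers $t\ge0$ and $z,z'\in\Omega$:
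\begin{itemize}
\item[(i)] $|F^t(z)_i|\le\omega_te^{-\mu_it}$, $\ |F^t(z)|\le\omega_te^{-\mu_1t}$, and $|F^t(z)-F^t(z')|\le\omega_te^{-\mu_1t}|z-z'|$;
\item[(ii)] $\|A_1^{-t}\|\le\omega_te^{\mu_1t}$ and $\|A^{-t}\|\le\omega_te^{\mu_nt}$;
\item[(iii)] $|\det DF^t|=e^{-n\bar\mu t}$, and $F^t(\Omega)$ contains the box $Q_t:=\{x:|x_i|\le e^{-\mu_it}/\omega_t\text{ for all }i\}$.
\end{itemize}
If $A$ is simple and nonresonant, $F$ can be taken linear and $\omega_t$ constant.
\end{lemma}

\begin{proof}
Choose linear coordinates in which $A$ is block diagonal, with one block for each modulus. The normal form theorem for smooth contractions states that $F$ is $C^\infty$-conjugate near $0$ to a polynomial map $P$ of the asserted form with $DP(0)=A$. See~\cite{Sternberg}, or \cite[Theorem~4.3(1$'$) and Corollary~4.4]{Kalinin} with a one-point base.

Each $P_i$ is the sum of a linear function of the variables of rate $\mu_i$ and a polynomial in the slower variables. Thus $\det DP=\det A$, and $P$ has a polynomial inverse of the same form. The local conjugacy $\Theta$ extends to a neighborhood of $\overline\Omega$ as $P^{-j}\circ\Theta\circ F^j$ with $j$ large.

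The matrix $S:=\operatorname{diag}(e^{-\mu_i})$ commutes with $P$. Hence $P^t=S^tG^t$ with $G:=S^{-1}P$. On the span of the monomials with $\alpha\cdot\mu=\mu_i$, the operator $q\mapsto q\circ G$ is block triangular with respect to the degree. Its eigenvalues are products of eigenvalues of $S^{-1}A$, so they have modulus one. Consequently, the maps $G^{\pm t}$ have bounded degree and coefficients of polynomial growth in $t$. They fix $0$, and their Lipschitz constants on bounded sets grow at most polynomially. This yields (i)--(iii).

In the simple and nonresonant case, Sternberg's linearization theorem~\cite{Sternberg} allows $P=A$, and then $G^{\pm t}$ is bounded.
\end{proof}

The coordinate change is bi-Lipschitz on $\overline\Omega$ and induces an isomorphism of the Sobolev spaces. It changes $\Gamma$, $\gamma$, fill distances, and densities by bounded factors only, and it preserves \eqref{eq:sampling} and \eqref{eq:cone}. We therefore estimate $\Gamma$ and $\gamma$ in normal coordinates.

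For a random initial state $z$ and a Borel set $E$, part (iii) gives
\begin{equation}\label{eq:prob}
c\,e^{n\bar\mu t}\operatorname{vol}(E\cap Q_t)\le\mathbb P(F^t(z)\in E)\le C\,e^{n\bar\mu t}\operatorname{vol}(E).
\end{equation}
We repeatedly use the following union bound. Suppose that each of at most $N^2$ sets is hit by a single trajectory with probability at least $c\log^2(N)/N$. Then w.h.p.\ each of them contains a data point.

\section{Proportional bounds: The exact order}\label{sec:global}

We now state the first main result. The exponent $\theta$ is defined in \eqref{eq:theta}.

\begin{theorem}[Sharp proportional bounds]\label{thm:global}
Under Assumption~\ref{ass}, there are $C,h_0>0$ such that the following holds for $h\le h_0$ and $T\ge C\log(1/h)$.
\begin{itemize}
\item[(i)] Every $Z$ with $h_Z\le h$ satisfies $\Gamma(\calX_T)\preceq h^{\theta(\mu_1)}$. Conversely, some $Z$ with $h_Z\le h$ and $N\le Ch^{-n}$ satisfies $\Gamma(\calX_\infty)\succeq h^{\theta(\mu_1)}$.
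\item[(ii)] For $N$ random initial states and $h:=N^{-1/n}$, w.h.p.
\[
\Gamma(\calX_T)\approx\Gamma(\calX_\infty)\approx h^{\theta(\bar\mu)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta=\mu_1$ in case (i) and $\eta=\bar\mu$ in case (ii). Set
\[
\beta:=\min\{\eta/\mu_n,1/s\}<1,\qquad R:=h^{1/(1-\beta)}.
\]
Then $hR^\beta=R$ and $R^{s-1}=h^{\theta(\eta)}$.

\emph{Step 1: The data are graded towards the origin.} Let $r_0:=1/\omega_0$. We claim that there is $L$ with $1\le L\preceq1$ such that, w.h.p.\ in case (ii),
\begin{equation}\label{eq:graded}
\dist(x,\calX_T)\le Lhr^\beta\qquad\text{for }x\in[-r,r]^n,\ R\le r\le r_0.
\end{equation}
It suffices to consider $r=2^{-j}r_0$. Let $t$ be the largest integer with $e^{-\mu_nt}/\omega_t\ge r$. Then $[-r,r]^n\subset Q_t$ and $t\le\mu_n^{-1}\log(1/R)<T$. Maximality gives $e^{-\mu_nt}\preceq r$, and hence $e^{-\eta t}\preceq r^\beta$.

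In case (i), Lemma~\ref{lem:normal}(i) shows that each point of $Q_t$ lies within $\omega_te^{-\mu_1t}h\preceq hr^\beta$ of some $F^t(z_j)$.

In case (ii), \eqref{eq:prob} shows that a cube of side $\delta$ in $[-r,r]^n$ is hit with probability $\succeq(\delta r^{-\beta})^n$. For a suitable $\delta\approx hr^\beta$, this is at least $\log^2(N)/N$. If $\delta>r$, the claim follows from $0\in\calX_T$. Otherwise, partition $[-r,r]^n$ into cubes of side between $\delta$ and $2\delta$, and apply the union bound to all these cubes and all $j$. The same argument at time $0$, together with \eqref{eq:cone}, gives $h_Z\preceq h$ w.h.p.

\emph{Step 2: Upper bounds.} Let $f\in\bbH_{\calX_T}$ with $\|f\|\le1$. For $|x|>r_0/2$, \eqref{eq:sampling} gives $|f(x)|/|x|\preceq h^s\le h^{\theta(\eta)}$.

Put $\delta(r):=mLh(2r)^\beta$ and $R_1:=(2mL)^{1/(1-\beta)}R$, so that $\delta(r)\le r$ for $r\ge R_1$. Let $|x|\le r_0/2$ and $r:=\max\{|x|,R_1\}$. The cube with center $x$ and half side $\delta(r)$ lies in $[-2r,2r]^n$. By \eqref{eq:graded}, it is filled by $\calX_T$, so \eqref{eq:cube} applies. If $|x|\ge R_1$, we use $s\beta\le1$ and obtain
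\[
\frac{|f(x)|}{|x|}\le\frac{C\delta(r)^s}{r}\preceq h^sr^{s\beta-1}\le h^sR^{s\beta-1}=R^{s-1}.
\]
If $|x|\le R_1$, we obtain $|\nabla f(x)|\le CR_1^{s-1}\preceq R^{s-1}$. As $f(0)=0$, this gives $|f(x)|\preceq R^{s-1}|x|$ there as well.

\emph{Step 3: A hole away from the origin.} Fix a closed cube in $\Omega\setminus\{0\}$. By uniform attraction, it contains at most $CN$ points of $\calX_\infty$, whatever $Z$ is. It therefore contains a ball of radius $cN^{-1/n}$ without data. A bump on this ball shows
\begin{equation}\label{eq:outer}
\Gamma(\calX_\infty)\ge cN^{-s/n}.
\end{equation}
In case (i), let $Z$ be a maximal $ch$-separated subset of $\{z\in\Omega:|\pi z|\ge ch\}$. Then $N\le Ch^{-n}$, and \eqref{eq:cone} gives $h_Z\le h$ if $c$ is small. Thus \eqref{eq:outer} proves both lower bounds when $\theta(\eta)=s$.

\emph{Step 4: A hole in the fastest direction.} Now let $\theta(\eta)<s$, so that $\beta=\eta/\mu_n$. For small $\rho$, consider $B:=B_{\rho/2}(\rho e_n)$. If $F^t(z)\in B$ for some $z\in\Omega$, then $\omega_te^{-\mu_nt}\ge\rho/2$. This forces
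\[
t\le C\log(1/\rho)\qquad\text{and}\qquad e^{\eta t}\le\rho^{-\beta}\log^C(1/\rho).
\]
In case (i), it follows that
\[
|\pi z|\le2\rho\|A_1^{-t}\|\le\rho^{1-\beta}\log^C(1/\rho).
\]
In case (ii), summing \eqref{eq:prob} over these times shows that a trajectory ever meets $B$ with probability at most $\big(\rho^{1-\beta}\log^C(1/\rho)\big)^n$.

Choose $\rho:=R\log^{-C'}(1/h)$ with $C'$ so large that $\rho^{1-\beta}\log^C(1/\rho)=o(h)$. Then $B\cap\calX_\infty=\emptyset$ for the set $Z$ of Step~3, and w.h.p.\ for random initial states. A bump on $B$ gives $\Gamma(\calX_\infty)\ge c\rho^{s-1}\approx h^{\theta(\eta)}$.
\end{proof}

\begin{remark}
(a) The argument for \eqref{eq:outer} shows that every set of $d$ points has $\Gamma\ge cd^{-s/n}$. Theorem~\ref{thm:global}(ii) needs only $O(N\log N)$ points. If $\mu_n\le s\bar\mu$, random trajectories are therefore optimal among all data sets of their size, up to logarithms. This condition always holds for $k\ge n$.

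(b) For cluster radius zero, the scheme of \cite[Section~4]{BPSW} for $x^+=g_0(x)+G(x)u$ interpolates the entries of $g_0$ and $G$ on a macro grid $\calX$. Its error is thus at most $C\,\Gamma(\calX)|x|(1+|u|)$. Theorem~\ref{thm:global} applies if the macro grid consists of the origin and of trajectories of a closed loop satisfying Assumption~\ref{ass}.
\end{remark}

\section{Local stability: The spectral threshold}\label{sec:local}

By \eqref{eq:outer}, a fixed number of trajectories cannot make $\Gamma$ arbitrarily small. Local stability, however, only requires $\gamma$ to be small.

\subsection{A fixed number of trajectories}

Let $d_0:=\binom{n+k}{k}-1$. In this subsection, constants may also depend on $Z$.

\begin{theorem}[Threshold]\label{thm:threshold}
Let Assumption~\ref{ass} hold and let $N\ge1$. For Lebesgue-almost every $Z\in\Omega^N$, the following is true.
\begin{itemize}
\item[(i)] Let $\nu<s$. If $N\ge d_0$, or if $A$ is simple and nonresonant, then
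\[
\lim_{T\to\infty}\frac1T\log\gamma(\calX_T)=-(s\mu_1-\mu_n).
\]
\item[(ii)] If $\nu=s$ and $A$ is simple and nonresonant, then $cT^{-1/2}\le\gamma(\calX_T)\le CT^{-1/2}$ for all $T\in\N$.
\item[(iii)] If $\nu>s$, then $\gamma(\calX_\infty)>0$. In particular, some map in $\bbH^n$ with an unstable origin generates the same $N$ infinite trajectories.
\end{itemize}
\end{theorem}

The lower bounds come from the following lemma. We call $Z$ \emph{separated} if, in normal coordinates, $\pi z_j\ne0$ for all $j$ and $A_1^u\pi z_i\ne\pi z_j$ for all $i\ne j$ and integers $u\ge0$. Almost every $Z$ is separated.

\begin{lemma}\label{lem:fooling}
Let $Z$ be separated. Let $T\in\N$, or let $T=\infty$ and $\nu>s$. Then there is $f_T\in\bbH_{\calX_T}$ with $\nabla f_T(0)=e_n$ and
\[
\|f_T\|\le C\sum_{0\le t<T}\omega_t^{1+s}e^{(s\mu_1-\mu_n)t},
\]
where $C$ is locally uniform in $Z$. If $\nu=s$ and $\omega_t$ is constant, then $\|f_T\|\le C\sqrt T$.
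\end{lemma}

\begin{proof}
We have $A_1^u\to0$, and $I-A_1^u$ is invertible for $u\ge1$. Hence there is $c\in(0,1)$, locally uniform in $Z$, with $|\pi z_j|\ge c$ and $|\pi z_j-A_1^u\pi z_i|\ge c$ whenever $(i,u)\ne(j,0)$. Write $p_{j,t}:=F^t(z_j)$. For $t\le t'$ and $(i,t')\ne(j,t)$, Lemma~\ref{lem:normal}(ii) gives
\[
|p_{j,t}-p_{i,t'}|\ge\big|A_1^t(\pi z_j-A_1^{t'-t}\pi z_i)\big|\ge ce^{-\mu_1t}/\omega_t=:2r_t.
\]
Likewise, $|p_{j,t}|\ge2r_t$. Since $r_t$ decreases, $p_{j,t}$ has distance at least $2r_t$ from all other data points. On $\Omega$, define
\[
f_T(x):=x_n-\sum_{0\le t<T}g_t(x),\qquad g_t(x):=\sum_{j=1}^N(p_{j,t})_n\,\chi\Big(\frac{x-p_{j,t}}{r_t}\Big).
\]
By \eqref{eq:bump}, $\|g_t\|\le C\omega_te^{-\mu_nt}r_t^{-s}$, which proves the norm bound. For $\nu>s$, the series thus converges in $H^\sigma$ and hence in $C^1$. The function $f_T$ vanishes on $\calX_T$. Each $g_t$ vanishes near $0$, so $\nabla f_T(0)=e_n$.

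In the last case, \eqref{eq:bump} gives $\|g_t\|_{H^{\sigma\pm1}}\le Ce^{\pm\mu_1t}$. For $t\le t'$, the inner product defined through the Fourier transform therefore satisfies
\[
|\langle g_t,g_{t'}\rangle_{H^\sigma}|\le\|g_t\|_{H^{\sigma+1}}\|g_{t'}\|_{H^{\sigma-1}}\le Ce^{-\mu_1(t'-t)}.
\]
Summation yields $\|f_T\|^2\le CT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $\gamma(\calX_T)\ge1/\|f_T\|$, Lemma~\ref{lem:fooling} proves all lower bounds. With Proposition~\ref{prop:meaning}(ii), it proves (iii). For the upper bounds, let $\nu\le s$.

\emph{Step 1: A finite-dimensional inequality.} If $A$ is simple and nonresonant, we take $F$ linear and let $W$ be the space of polynomials of degree at most $k$ that vanish at $0$. Otherwise, let
\[
W:=\operatorname{span}\{x^\alpha:0<\alpha\cdot\mu\le s\mu_1\}.
\]
In both cases, $W$ contains the linear forms and is invariant under $q\mapsto q\circ F$. Its elements have degree at most $k$, so $\dim W\le d_0$. We claim that, for almost every $Z$,
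\begin{equation}\label{eq:observe}
|\nabla q(0)|\le C\max_{j}\max_{0\le u<d_0}|q(F^u(z_j))|\qquad\text{for all }q\in W.
\end{equation}

If $N\ge d_0$, evaluation at $z_1,\dots,z_N$ is injective on $W$ unless $Z$ lies in the zero set of a nonzero polynomial. This gives \eqref{eq:observe}.

In the simple and nonresonant case, write $q=\sum_\alpha q_\alpha\zeta^\alpha$ in complex eigencoordinates $\zeta$. Then $q(A^uz_1)=\sum_\alpha q_\alpha\zeta(z_1)^\alpha(\lambda^\alpha)^u$ is an exponential sum in $u$ with at most $d_0$ distinct bases. By nonresonance, the coefficient of $\lambda_i^u$ is $q_{e_i}\zeta_i(z_1)$. Inverting a Vandermonde matrix gives \eqref{eq:observe} whenever all $\zeta_i(z_1)$ are nonzero.

\emph{Step 2: Proof of {\rm(i)}.} Let $f\in\bbH_{\calX_T}$ with $\|f\|\le1$. Let $q$ be the sum of those terms of its Taylor polynomial at $0$ that lie in $W$. Then $\nabla q(0)=\nabla f(0)$. Apply \eqref{eq:observe} to $q\circ F^t$, whose gradient at $0$ is $(A^t)^\top\nabla f(0)$. For $0\le t\le T-d_0$, this gives
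\begin{equation}\label{eq:shift}
|\nabla f(0)|\le C\omega_te^{\mu_nt}\max_j\max_{0\le u<d_0}|(f-q)(p_{j,t+u})|.
\end{equation}
The omitted monomials have $\alpha\cdot\mu>s\mu_1$. By \eqref{eq:taylor} and Lemma~\ref{lem:normal}(i), we therefore have $|(f-q)(p_{j,t})|\le C\omega_t^se^{-s\mu_1t}$. The choice $t=T-d_0$ yields
\[
\gamma(\calX_T)\le C\omega_T^{1+s}e^{-(s\mu_1-\mu_n)T}.
\]

\emph{Step 3: Proof of {\rm(ii)}.} Here $\omega_t$ is constant and $q$ is the full Taylor polynomial. Put $\rho_t:=e^{-\mu_1t}$ and $\psi(u):=\min\{u,1/u\}^{1/2}$. The Taylor remainder of $e^{iu}$ after degree $k$ is at most $C|u|^s\psi(|u|)$. Since $|p_{j,t}|\le C\rho_t$, Fourier inversion and the Cauchy--Schwarz inequality give
\begin{align*}
\rho_t^{-2s}|(f-q)(p_{j,t})|^2
&\le C\Big(\int|\hat f(\xi)|\,|\xi|^s\psi(\rho_t|\xi|)\,d\xi\Big)^2\\
&\le C\int|\hat f(\xi)|^2|\xi|^{2\sigma}\psi(\rho_t|\xi|)\,d\xi\cdot\int\frac{\psi(\rho_t|\xi|)}{|\xi|^n}\,d\xi.
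\end{align*}
The last integral is finite and independent of $t$, and $\sum_t\psi(\rho_t|\xi|)\le C$. Hence the left-hand sides have a bounded sum over $t$. Now $e^{\mu_nt}=\rho_t^{-s}$. Squaring \eqref{eq:shift} and summing over $t$ thus gives $(T-d_0+1)|\nabla f(0)|^2\le C$. For $T<d_0$, the bound follows from $\gamma\le C$.
\end{proof}

The exceptional set in (iii) need not be empty. If $F$ is linear and diagonal and $\calX_\infty$ contains a nonzero trajectory on every coordinate axis, then $\gamma(\calX_\infty)=0$ for any $\nu$.

\subsection{Preservation and loss of stability}

Below the threshold, local stability is inherited without a condition on the fill distance.

\begin{corollary}\label{cor:stable}
Under the hypotheses of Theorem~\ref{thm:threshold}{\rm(i)} or {\rm(ii)}, there is a neighborhood $U$ of $0$ with the following property. For almost every $Z$ and all sufficiently large $T$, the origin is exponentially stable for $\wh F=P_{\calX_T}F$ and attracts $U$.
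\end{corollary}

\begin{proof}
We have $\|\wh F-F\|\le\|F\|$ and $\bbH\subset C^{1,1/2}$. Hence $|\wh F(x)-F(x)|\le\|F\|\big(\gamma(\calX_T)+C|x|^{1/2}\big)|x|$, with $C$ independent of the data. Take for $U$ a small ball in the norm $|\cdot|_*$ from the proof of Proposition~\ref{prop:meaning}.
\end{proof}

Above the threshold, no assumption on $A$ and $N$ alone can give this conclusion.

\begin{theorem}[Unstable surrogates]\label{thm:unstable}
Let $A$ be an invertible matrix with spectral radius less than one and $\nu>s$. Let $A\Omega\subset\Omega$ and $N\ge1$. Then there are a map $F$ satisfying Assumption~\ref{ass}, with $F(x)=Ax$ near $0$, and a nonempty open set of $Z\in\Omega^N$ such that the origin is unstable for $\wh F=P_{\calX_T}F$ for every $T\in\N$.
\end{theorem}

The system is conjugate to $A$ and makes one large transient step. Below the threshold, later samples would correct the effect of this step on the Jacobian. Here they never do.

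\begin{proof}
Normal coordinates for $x^+=Ax$ are linear. We use them and transport the inner product of $\bbH$, which changes $\wh F$ only by a linear conjugacy.

\emph{Step 1: The system.} Choose a separated tuple $Y=(y_1,\dots,y_N)\in\Omega^N$ such that $w:=Ay_1$ has $w_n\ne0$. Let
\[
\calY(Y):=\big(\{0\}\cup\{A^ty_j:t\ge0,\ 1\le j\le N\}\big)\setminus\{y_1\}.
\]
This set is compact, countable, and mapped into itself by $A$. By Lemma~\ref{lem:fooling}, there is $M$ such that, for all $Y'$ near $Y$,
\begin{equation}\label{eq:uniform}
\text{some }f\in\bbH_{\calY(Y')}\text{ satisfies }\nabla f(0)=e_n\text{ and }\|f\|\le M.
\end{equation}

Let $\veps>0$ be small with $\veps w\notin\calY(Y)$. Since $\nu>1$, we have $n\ge2$, so the open set $\Omega\setminus\calY(Y)$ is connected. Hence there is a diffeomorphism $\Theta$ of $\R^n$ with $\Theta(y_1)=\veps w$ that equals the identity outside a compact subset of $\Omega\setminus\calY(Y)$. The map $F:=\Theta\circ A\circ\Theta^{-1}$ satisfies Assumption~\ref{ass} and equals $A$ near $0$.

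Let $Z$ lie in a sufficiently small neighborhood of $(\veps w,y_2,\dots,y_N)$, and put $Y':=\Theta^{-1}(Z)$. Then \eqref{eq:uniform} holds, and $\Theta$ is the identity on $\calY(Y')$. For every $T$, we can thus write $\calX_T=\calX'\cup\{z_1\}$, where $0\in\calX'\subset\calY(Y')$ and $F=A$ on $\calX'$. After shrinking the neighborhood, $w':=F(z_1)$ satisfies
\[
|z_1-\veps w'|\le\veps^2,\qquad|w'_n|\ge|w_n|/2.
\]

\emph{Step 2: The Jacobian of the surrogate.} All constants below are independent of $\veps$, $\Theta$, $Z$, and $T$. Let $g$ and $g_0$ be the Riesz representers in $\bbH_{\calX'}$ of $f\mapsto f(z_1)$ and $f\mapsto w'\cdot\nabla f(0)$, respectively. By \eqref{eq:uniform} and $\bbH\subset C^{1,1/2}$,
\[
c\le\|g_0\|\le C,\qquad\|g-\veps g_0\|\le C\veps^{3/2}.
\]
The function $g$ spans the orthogonal complement of $\bbH_{\calX_T}$ in $\bbH_{\calX'}$, and $g(z_1)=\|g\|^2$. Let $\wh A$ be the interpolant of $x\mapsto Ax$ on $\calX'$. Then
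\[
\wh F=\wh A+\big(w'-\wh A(z_1)\big)\frac{g}{\|g\|^2}.
\]
We have $\|\wh A\|\le C$ and $\wh A(0)=0$. Hence $\|D\wh A(0)\|\le C$ and $|\wh A(z_1)|\le C\veps$. Also, $|\nabla g(0)|\le C\|g\|$ and $w'\cdot\nabla g(0)=\langle g,g_0\rangle$. Therefore
\[
\operatorname{tr}D\wh F(0)=\frac{\langle g,g_0\rangle}{\|g\|^2}+O(1)=\frac{1+O(\veps^{1/2})}{\veps}.
\]
For small $\veps$, the trace exceeds $n$, so $D\wh F(0)$ has an eigenvalue of modulus greater than one.
\end{proof}

\subsection{Many trajectories above the threshold}

For $\nu>s$, the constant $\gamma$ can still be reduced by adding trajectories. The next theorem gives a lower bound for every such system and a matching upper bound for systems with two decay rates.

\begin{theorem}[Rate above the threshold]\label{thm:many}
Let Assumption~\ref{ass} hold with $\nu>s$, let the initial states be random, and put $h:=N^{-1/\ell}$. Then w.h.p.
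\[
\gamma(\calX_\infty)\succeq h^\kappa,\qquad\kappa:=\frac{(s-1)\big(s+\max\{\nu,\ell/2\}\big)}{\nu-1}.
\]
If $\mu_{\ell+1}=\dots=\mu_n$, there is $C$ such that w.h.p.\ $\gamma(\calX_T)\preceq h^\kappa$ for $T\ge C\log N$.
\end{theorem}

\begin{proof}
Let $\nu_*:=\max\{\nu,\ell/2\}$, and define $R$ by
\begin{equation}\label{eq:R}
R^{\nu-1}=h^{s+\nu_*}.
\end{equation}
Then $h^\kappa=R^{s-1}$. Throughout, $N$ is large.

\emph{Step 1: Local cardinal functions.} The vector $\pi F^t(z)=A_1^t\pi z$ has density at most $Ce^{\ell\mu_1t}$, supported in $\{|v|\le\omega_te^{-\mu_1t}\}$. If $0<|v|\le\frac13$ and $v$ lies in this set, then $t\le C\log(1/|v|)$ and $e^{\mu_1t}\le\omega_t/|v|$. Hence there is $\Lambda(v)=\log^C(1/|v|)\ge1$ such that
\begin{equation}\label{eq:intensity}
\bE\sum_{t\ge0}\omega_t^2e^{-\vartheta\mu_1t}\varphi(\pi F^t(z))\le\int_{\R^\ell}\varphi(v)\,|v|^{\vartheta-\ell}\Lambda(v)\,dv
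\end{equation}
for all $\vartheta\in[0,\ell]$ and all measurable $\varphi\ge0$ supported in $\{|v|\le\frac13\}$.

Almost surely $Z$ is separated, so $\pi$ is injective on $\calX_\infty$. For $p\in\calX_\infty$ with $0<|p|<R$, put
\[
\delta_p:=h|\pi p|/\Lambda(\pi p).
\]
Call $p'\in\calX_\infty\setminus\{p\}$ a \emph{neighbor} of $p$ if $|\pi p'-\pi p|<\delta_p$. We have $|(I-A_1^u)v|\ge c|v|$ uniformly in $u\ge1$, while $\delta_p\le h|\pi p|$. Thus $p$ has no neighbor on its own trajectory and at most one on each other trajectory. With products taken over the neighbors, define
\[
L_p(x):=\chi\Big(\frac{3(x-p)}{\delta_p}\Big)\prod_{p'}\frac{(\pi x-\pi p')\cdot(\pi p-\pi p')}{|\pi p-\pi p'|^2},\qquad
W_p:=\prod_{p'}\frac{2K\delta_p}{|\pi p-\pi p'|},
\]
where $K:=2+\sqrt n$. Then $L_p(p)=1$, and $L_p$ vanishes near $0$ and at all other data points. We claim that
\begin{equation}\label{eq:orth}
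\Big\|\sum_pc_pL_p\Big\|^2\le C\sum_pc_p^2W_p^2\delta_p^{-2s}.
\end{equation}

To see this, substitute $x=p+\delta_pu$. On the unit ball, use the submultiplicative norm $\sum_{|\alpha|\le\lceil\sigma\rceil}\sup|\partial^\alpha g|/\alpha!$. Each affine factor of $L_p$ has norm at most $K\delta_p/|\pi p-\pi p'|$. If $p$ has $n_p$ neighbors, \eqref{eq:bump} therefore gives
\[
\|L_p\|_{H^j}\le C2^{-n_p}W_p\delta_p^{n/2-j}\qquad\text{for }j=0\text{ and }j=\lceil\sigma\rceil.
\]
If the supports of $L_p$ and $L_{p'}$ meet and $p'\ne p$, then $|\pi p'|/|\pi p|=1+O(h)$. Hence $\delta_{p'}\le2\delta_p$, and $p'$ is a neighbor of $p$. Since Sobolev norms of integer order are local, it follows that
\[
\Big\|\sum_pc_pL_p\Big\|_{H^j}^2\le C\sum_p(1+n_p)c_p^2\|L_p\|_{H^j}^2\le C\sum_pc_p^2W_p^2\delta_p^{n-2j}
\]
for both values of $j$. Interpolating the linear map $(c_p)\mapsto\sum_pc_pL_p$ between these two weighted $\ell^2$-spaces gives the same bound for $j=\sigma$. This is \eqref{eq:orth}.

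\emph{Step 2: The lower bound.} Let $\tau:=\ell/\nu_*$. Then $\tau\le2$, $\tau<\ell$, and $\tau\nu\le\ell$. Condition on the initial state of the trajectory containing $p$. The other trajectories contribute independent factors to $W_p$, with factor $1$ if they contain no neighbor. On $\{|v-\pi p|<\delta_p\}$, we have $|v|^{-\ell}\Lambda(v)\le Ch^\ell\delta_p^{-\ell}$. By \eqref{eq:intensity} with $\vartheta=0$, each factor thus has $\tau$-th moment at most
\[
1+Ch^\ell\delta_p^{-\ell}\int_{|u|<\delta_p}\Big(\frac{2K\delta_p}{|u|}\Big)^\tau du\le1+\frac CN.
\]
Hence the conditional expectation of $W_p^\tau$ is bounded by a constant.

Put $\Sigma:=\sum_p\big(|p_n|W_p\delta_p^{-s}\big)^\tau$. For $p=F^t(z_j)$, we have $|p_n|^\tau\le\omega_t^2e^{-\tau\nu\mu_1t}$. Using \eqref{eq:intensity} with $\vartheta=\tau\nu$, then $\nu>s$, and finally \eqref{eq:R}, we obtain
\[
\bE\,\Sigma\le CNh^{-s\tau}\int_{|v|<R}|v|^{\tau(\nu-s)-\ell}\Lambda(v)^{1+s\tau}\,dv
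\preceq\big(h^{-\nu_*-s}R^{\nu-s}\big)^\tau=R^{(1-s)\tau}.
\]
By Markov's inequality, $\Sigma^{1/\tau}\preceq R^{1-s}$ w.h.p. Now define
\[
f(x):=x_n\chi(x/R)-\sum_pp_n\chi(p/R)L_p(x).
\]
Since $\tau\le2$, \eqref{eq:orth} shows that the series converges in $\bbH$ and has norm at most $C\Sigma^{1/\tau}$. The first term has norm at most $CR^{1-s}$. Moreover, $f$ vanishes on $\calX_\infty$ and $\nabla f(0)=e_n$. Thus $\gamma(\calX_\infty)\succeq R^{s-1}$.

\emph{Step 3: A dense layer of data.} From now on, let $\mu_{\ell+1}=\dots=\mu_n$. Write $x=(v,y)\in\R^\ell\times\R^{n-\ell}$ and $I:=[-R,R]^\ell$. Let $t'$ be maximal with $e^{-\mu_1t'}/\omega_{t'}\ge R$, and set
\[
b:=e^{-\mu_nt'}/\omega_{t'}\approx R^\nu.
\]
Partition $I$ into $J^\ell$ cubes $I_i$ of half side $\delta=R/J$, where $J$ is a multiple of $m$. By \eqref{eq:prob}, each sub-box of $I_i\times[-b,b]^{n-\ell}$ is hit at time $t'$ with probability $\succeq J^{-\ell}$. For a suitable $J\approx1/h$, the union bound shows that w.h.p.\ the data fill every box $I_i\times[-b,b]^{n-\ell}$. Note that $b\le\delta\approx Rh$.

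Let $f\in\bbH_{\calX_T}$ with $\|f\|\le1$, and let $q$ be its Taylor polynomial at $0$. It remains to show $|\nabla f(0)|\preceq R^{s-1}$.

\emph{Step 4: The case $\nu\ge\ell/2$.} We compare the dense layer with the few trajectories whose slow coordinates reach $I$ early. Let $t$ be minimal with $Re^{\mu_1t}\ge h\,\omega_t^n\log^2N$. Then $t=O(\log N)$, $e^{-\mu_1t}\approx R/h$, and
\[
a:=e^{-\mu_nt}/\omega_t\approx(R/h)^\nu=Rh^s.
\]
The box $Q:=I\times[-a,a]^{n-\ell}$ lies in $Q_t$. By \eqref{eq:prob}, each of its sub-boxes is hit with probability at least $c\log^2(N)/N$. So w.h.p.\ the data fill $Q$.

Put $q^\circ(v,y):=q(v,y)-q(v,0)$. The gradient estimate in \eqref{eq:taylor} gives
\begin{equation}\label{eq:difference}
|f(v,y)-f(v,0)-q^\circ(v,y)|\le C|y|R^{s-1}\qquad\text{on }Q.
\end{equation}
Let $M:=\sup_I|f(\cdot,0)|$ and $M^\circ:=\sup_Q|q^\circ|$. Evaluating \eqref{eq:difference} at the data in $Q$ and using \eqref{eq:norming}, we find
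\[
M^\circ\le C(M+aR^{s-1}).
\]
Since $q^\circ(v,0)=0$, \eqref{eq:norming} also gives $|q^\circ|\le C(b/a)M^\circ$ on the dense layer. At its data points $(v,y)$, \eqref{eq:difference} therefore bounds $|f(v,0)|$ by $C\big((b/a)M^\circ+bR^{s-1}\big)$. The coordinates $v$ of these points fill each $I_i$, so \eqref{eq:cube} yields
\[
M\le C\big(\delta^s+(b/a)M^\circ+bR^{s-1}\big).
\]
Now $b/a\approx h^\nu$ tends to zero, and $\delta^s\approx aR^{s-1}$. The last two displays thus give $M+M^\circ\preceq aR^{s-1}$. Applying \eqref{eq:norming} to $q^\circ$ on $Q$ and to $q(\cdot,0)$ on $I$, we conclude
\[
|\nabla_yf(0)|\le CM^\circ/a\preceq R^{s-1},\qquad|\nabla_vf(0)|\le C(M+R^s)/R\preceq R^{s-1}.
\]

\emph{Step 5: The case $\nu<\ell/2$.} Let $\veps_i$ be the Sobolev--Slobodeckij seminorm of order $\sigma$ of $f$ on the cube $I_i\times[-\delta,\delta]^{n-\ell}$. These cubes have disjoint interiors, so $\sum_i\veps_i^2\le C$. By the Bramble--Hilbert lemma~\cite{DS}, Sobolev embedding, and scaling, there are polynomials $q_i$ of degree less than $\sigma$ with
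\[
|f-q_i|+\delta|\nabla(f-q_i)|\le C\delta^s\veps_i\qquad\text{on the $i$-th cube}.
\]
Apply \eqref{eq:norming} to $q_i$ on $I_i\times[-b,b]^{n-\ell}$. At the center $v_i$ of $I_i$, this gives $|\nabla f(v_i,0)|\le C\delta^s\veps_i/b$.

Each of the $m^\ell$ sub-boxes of $I$ contains $(J/m)^\ell\approx h^{-\ell}$ of the cubes $I_i$, and hence one with $\veps_i\preceq h^{\ell/2}$. The centers of these cubes fill $I$. Applying \eqref{eq:norming} to the components of $\nabla q(\cdot,0)$, and using \eqref{eq:taylor} and \eqref{eq:R}, we obtain
\[
|\nabla f(0)|\preceq\frac{\delta^sh^{\ell/2}}b+R^{s-1}\approx R^{s-\nu}h^{s+\ell/2}+R^{s-1}=2R^{s-1}.\qedhere
\]
\end{proof}

\subsection{Examples}

Let $F(x)=(x_1/2,\,-x_2/16)$ on $\Omega=(-1,1)^2$. The Jacobian is simple and nonresonant, and $\nu=4$. For $k\ge4$, one generic trajectory determines it within the native space. For $k\le3$, no finite number of generic trajectories does. For $k=1$, we obtain the following orders in the number $N$ of initial states, up to logarithms.
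\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
Order $h^{k-1/2}$ of \eqref{eq:known} on a uniform grid & $N^{-1/4}$\\
$\Gamma$ for trajectories starting on a uniform grid & $N^{-1/3}$\\
$\Gamma$ for trajectories starting at random & $N^{-2/3}$\\
$\gamma$ for trajectories starting at random & $N^{-11/12}$\\
\hline
\end{tabular}
\end{center}
The second row uses that the grid $h\mathbb Z^2\cap\Omega$ attains the worst case of Theorem~\ref{thm:global}(i). Indeed, a trajectory from this grid can lie in $B_{\rho/2}((\rho,\rho))$ at time $t$ only if $2^{-t}h\le2\rho$ and $16^{-t}\ge\rho/2$. These conditions are incompatible for $\rho=ch^{4/3}$ with small $c$. A bump on that ball gives $\Gamma(\calX_\infty)\ge ch^{2/3}$.

The test system of \cite[Section~3.3]{BPSW} reads $F(x)=\frac18(|x|^2-1+i)x$ in complex notation. It satisfies Assumption~\ref{ass} on $B_2(0)$. The eigenvalues $(-1\pm i)/8$ are simple and nonresonant, and $\nu=1$. By Corollary~\ref{cor:stable}, the origin and one sufficiently long generic trajectory give a locally exponentially stable surrogate for every $k\ge1$.

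\section{Conclusions and outlook}\label{sec:conclusions}

For trajectory data from smooth, exponentially stable diffeomorphisms, we determined the order of the best proportional error bound in the native norm, up to logarithms. It improves on the fill-distance bound by an amount governed by the spectrum at the equilibrium. For local stability and generic initial states, the fill-distance condition can be dropped if the spectral spread is below $k+\frac12$, and in general it cannot be dropped above this value. This suggests choosing the kernel smoothness according to the stiffness of the system.

Three questions remain open. At $\nu=k+\frac12$, we treated only simple and nonresonant Jacobians. With three or more distinct decay rates, Theorem~\ref{thm:many} gives only a lower bound. Finally, our upper bounds use exact values at points very close to the equilibrium, where the kernel matrix is ill-conditioned. They do not address noise or rounding errors, which would require regularization.

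\end{document}
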